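\documentclass[11pt]{amsart}
\usepackage{mathtools,amssymb,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{How a Memorizing Neuron Grows into a Coset or a Fourier Wave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron trained on modular addition can memorize one table entry forever. We determine what happens when it starts by memorizing slightly more. In any finite group $G$, under the small-logit gradient flow, a softplus neuron that initially fires on a block $\{a,ag\}\times\{b,gb\}$ completes the block to the subgroup generated by $g$. If this subgroup is proper, the neuron converges to an exact coset detector. If it is all of $G$, the neuron approaches an explicit flat-topped wave, which has about $95.7\%$ of its energy in one frequency when $|G|$ is large. For addition modulo a prime this gives a finite network whose exact cross-entropy flow passes from a lookup table to Fourier features. An appendix treats arbitrary blocks that generate a small subgroup, and shows that every proper subgroup gives an attractor and that all sparse stable directions are cosets. Modulo a prime, the one-entry memorizer is therefore the only sparse stable direction.
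\end{abstract}
\maketitle

\section{Introduction}
Networks trained to multiply in a finite group develop algebraic features. For modular addition, Nanda, Chan, Lieberum, Smith, and Steinhardt \cite{nanda} found Fourier features, and Swaroop \cite{swaroop} reports that the input weights of ReLU networks resemble square waves. For nonabelian groups, Chughtai, Chan, and Nanda \cite{chughtai} described the features by irreducible representations, whereas Stander, Yu, Fan, and Biderman \cite{stander} found neurons that are constant on the cosets of a subgroup; see also \cite{wu,mccracken}. The convergence theory behind these observations uses the quadratic activation, for which the dynamics split along irreducible representations \cite{he1,kunin,he2}. In particular, He, Wang, Zhang, Chen, and Yang \cite{he2} proved that, in the small-logit regime, almost every quadratic neuron converges to one irreducible representation.

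Levine \cite{levine} asked which representations training selects, and whether a single ReLU neuron must align with one frequency. Neelakantan Memana \cite{memana} answered the second question negatively. In one of the counterexamples the neuron memorizes a single entry of the table, its norm diverges, and its spectrum becomes flat. That article relates the example to the memorization phase of grokking, and leaves open the case of everywhere-positive activations such as softplus. Our purpose is to decide whether this kind of memorization is a dead end. We show that a neuron which stores a $2\times2$ block with a common step grows into a coset detector or a Fourier wave. This is proved in Section \ref{sec:proof}. Appendix \ref{app} treats general blocks and stability.

The mechanism is a closure operation. If a neuron fires on $A\times B$, its output weights become positive on $AB$. These weights recruit the rows in $ABB^{-1}$ and the columns in $A^{-1}AB$, and the process repeats. It is opposed only by the negative output weights, which are small while the neuron is sparse. Growth therefore ends when the block is closed under the group law, or when it is large. The one-entry memorizer is stable because a point is a coset of the trivial subgroup. The main difficulty is that the limiting ReLU problem is nonsmooth, so that a growing block could be pinned at a kink at any intermediate size. We exclude this with an invariant cone and a classification of the critical points in it.

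Several tools come from earlier work. The decoupling of neurons at small output scale appears in \cite{maennel,kunin,he2}. Our monotone quantity is a version of the smoothed margin of Lyu and Li \cite{lyuli}, extended to nearly homogeneous networks in \cite{cai}. The comparison of the margin with its average over the table is from Morwani et al.\ \cite{morwani}, who found the maximum-margin quadratic networks. Our stability proof extends the observation of \cite{memana} that the gates next to a memorized entry are held at the kink.

\subsection{The problem}
Let $G$ be a group of order $n$, and let $\sigma(z)=\log(1+e^z)$. A neuron is a triple $\theta=(u,v,w)$ of real functions on $G$. Its gate in row $a$ and column $b$ is $z_{ab}=u(a)+v(b)$. A network of width $m$ and output scale $\kappa$ has logits and loss
\[
\mathcal F(a,b,c)=\kappa\sum_{j=1}^m\sigma\big(u_j(a)+v_j(b)\big)w_j(c),\qquad
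\mathcal L=\frac1{n^2}\sum_{a,b}\Big[\log\sum_ce^{\mathcal F(a,b,c)}-\mathcal F(a,b,ab)\Big].
\]
The mean of $w_j$ is conserved by training and does not affect $\mathcal L$, so \emph{output weights always have mean zero}. A bar denotes the mean over $G$, and $(\varphi*\psi)(c)=\sum_{ab=c}\varphi(a)\psi(b)$. Put
\[
\Phi(\theta)=\sum_{a,b}\sigma(z_{ab})\,w(ab),\qquad \Phi_+(\theta)=\sum_{a,b}(z_{ab})_+\,w(ab).
\]
The \emph{correlation flow} is $\dot\theta=\nabla\Phi(\theta)$. With $H^\sigma(c)=\sum_{ab=c}\sigma(z_{ab})$, it reads
\begin{equation}\label{flow}
\dot u(a)=\sum_b\sigma'(z_{ab})w(ab),\qquad \dot v(b)=\sum_a\sigma'(z_{ab})w(ab),\qquad \dot w=H^\sigma-\overline{H^\sigma}.
\end{equation}
Its solutions are unique and global. Locally in $C^2$ we have $\mathcal L=\log n-\kappa n^{-2}\sum_j\Phi(\theta_j)+O(\kappa^2)$. So as $\kappa\to0$, with time measured in units of $n^2/\kappa$, each neuron follows \eqref{flow} on bounded time intervals. This is the small-logit regime.

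\begin{definition}
Let $A,B\subset G$ and $\chi_A=2\one_A-1$. A neuron is \emph{seeded on $A\times B$} if
\[
\theta(0)=(\tau\chi_A,\tau\chi_B,0)\quad\text{for some }\tau\ge4n^{3/2}.
\]
Its gates are then positive exactly on $A\times B$. If $h=\one_A*\one_B$ is not constant, define the unit vector
\[
\theta_{A,B}=\Big(\frac{\chi_A}{2\sqrt n},\ \frac{\chi_B}{2\sqrt n},\ \frac{h-\bar h}{\sqrt2\,\|h-\bar h\|}\Big).
\]
A \emph{coset neuron} is a vector $\theta_{a_0K,Kb_0}$, where $K$ is a proper subgroup of $G$.
\end{definition}

The limiting direction in \cite[Theorem A.1]{memana} is the coset neuron $\theta_{\{0\},\{0\}}$. As in that article, for $G=\Z/n\Z$ we write $F_\zeta(\theta)$ for the fraction of $\|u-\bar u\|^2+\|v-\bar v\|^2+\|w\|^2$ carried by the frequencies $\pm\zeta$.

\begin{problem}
Does a neuron seeded on a small block remain a lookup table? If not, what does it become?
\end{problem}

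The answer involves the following wave. Put
\[
\lambda=\frac2\pi\Big(\sqrt6+\arctan\frac{\sqrt6}2\Big)\approx2.123,\qquad \alpha_*=\frac{\sqrt6}{\lambda}.
\]
Let $f$ be the even $2\pi$-periodic function with $f(\pi-\alpha)=-f(\alpha)$ and
\[
f(\alpha)=1\quad(0\le\alpha\le\alpha_*),\qquad f(\alpha)=\sqrt{5/3}\,\sin\big(\lambda(\tfrac\pi2-\alpha)\big)\quad(\alpha_*\le\alpha\le\tfrac\pi2).
\]
Let $\omega$ be the continuous even $2\pi$-periodic function of mean zero with $\omega'(\alpha)=-\frac{\lambda}{\sqrt2}f(\frac{\pi-\alpha}2)$ on $(0,\pi)$. Let $F_*$ be the fraction of $2\|f\|^2+\|\omega\|^2$ in the first harmonic. Elementary integration gives $F_*\approx0.957$.

\begin{theorem}\label{main}
Let $G$ be any finite group, let $a_0,b_0,g\in G$, and put $K=\langle g\rangle$. Let $\theta(t)$ be the correlation flow seeded on $\{a_0,a_0g\}\times\{b_0,gb_0\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
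\item If $K\ne G$, then $\theta(t)/\|\theta(t)\|$ converges to the coset neuron $\theta_{a_0K,Kb_0}$.
\item Suppose $K=G=\Z/n\Z$, written additively, and $n\ge16$. There are numbers $\varepsilon_n\to0$, depending only on $n$, such that every limit point of $\theta(t)/\|\theta(t)\|$ is within $\varepsilon_n$ of the normalization of
\[
u(a_0+ig)=v(b_0+ig)=f\Big(\frac{2\pi(i-\frac12)}n\Big),\qquad w(a_0+b_0+ig)=\omega\Big(\frac{2\pi(i-1)}n\Big).
\]
In particular, it has $F_\zeta=F_*+o(1)$ for $\zeta=g^{-1}\bmod n$. Moreover,
\[
\lim_{t\to\infty}\frac{\Phi(\theta(t))}{\|\theta(t)\|^2}=\Big(\frac1{\sqrt2\,\pi\lambda}+o(1)\Big)n.
\]
\end{enumerate}
\end{theorem}

For symmetric networks modulo a prime, no small-logit approximation is needed. The \emph{normalized margin} is the least gap $\mathcal F(a,b,a+b)-\mathcal F(a,b,c)$ with $c\ne a+b$, divided by the squared norm of all the parameters.

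\begin{corollary}\label{network}
Let $G=\Z/p\Z$ with $p\ge17$ prime, let $\kappa=1$, and train by the exact gradient flow of $\mathcal L$. Consider the following two networks, each seeded with a common $\tau$. Both classify the whole table correctly at every $t>0$, and their loss tends to zero.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Take one neuron seeded on $\{a_0\}\times\{b_0\}$ for each $(a_0,b_0)$. Every neuron keeps a flat spectrum, and the normalized margin tends to $(2^{-1/2}+o(1))p^{-5/2}$.
\item Take one neuron seeded on $\{a_0,a_0+g\}\times\{b_0,b_0+g\}$ for each $(a_0,b_0,g)$ with $g\neq0$. Every neuron starts with $\max_\zeta F_\zeta\le4/(p-2)$ and has limit points as in Theorem \ref{main}(ii). The normalized margin tends to $((\sqrt2\pi\lambda)^{-1}+o(1))p^{-1}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{main} gives an exact selection law for these seeds. If $g$ is uniform on $G\setminus\{e\}$, a nontrivial cyclic subgroup $K$ is selected with probability $\varphi(|K|)/(n-1)$, where $\varphi$ is Euler's function. By Plancherel's formula, its coset neuron gives a nontrivial irreducible representation $V$ the energy fraction $\dim V\cdot\dim V^K/([G:K]-1)$.
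\end{remark}

\begin{remark}
As $\tau\to\infty$, the paths $\theta(t)/\tau$ converge along subsequences to solutions of \eqref{flow} for ReLU, with slopes in $[0,1]$ at the kink. Theorem \ref{main} holds for these solutions too. They inherit the order properties of Section \ref{sec:cone}, and the proof of Lemma \ref{limit} applies to them without its error term. We make no claim about other choices of slopes.
\end{remark}

\textbf{AI tool disclosure.} This article and its proofs were produced by an AI model. No step relies on a computer calculation.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

\subsection{Limiting directions are critical points}
Put $H(c)=\sum_{ab=c}(z_{ab})_+$. A \emph{critical point of rate $\rho>0$} is a vector $\theta\ne0$, together with \emph{slopes} $s_{ab}\in[0,1]$ equal to $1$ where $z_{ab}>0$ and to $0$ where $z_{ab}<0$, such that
\begin{equation}\label{crit}
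\rho u(a)=\sum_bs_{ab}w(ab),\qquad\rho v(b)=\sum_as_{ab}w(ab),\qquad\rho w=H-\bar H.
\end{equation}
Taking inner products gives $\Phi_+(\theta)=\rho\|(u,v)\|^2=\rho\|w\|^2$. In particular $w\neq0$.

\begin{lemma}\label{limit}
Along \eqref{flow}, put $R_1=\|(u,v)\|$, $R_2=\|w\|$ and $\gamma=(\Phi/R_2-n^{3/2})/R_1$. Once $\gamma>0$, these three quantities are nondecreasing, $R_1,R_2\to\infty$, and $\gamma$ has a finite limit $\rho$. Then $\Phi/\|\theta\|^2\to\rho/2$, and every limit point of $\theta/\|\theta\|$ is a critical point of rate $\rho$ whose slopes are limits of time averages of $\sigma'(z_{ab})$.

This applies to a neuron seeded on $A\times B$ whenever $h=\one_A*\one_B$ is not constant, and then
\begin{equation}\label{seedrate}
\rho\ge\sqrt{2/n}\,\big(\|h-\bar h\|-\tfrac14\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $R_2\dot R_2=\Phi$ and $R_1\dot R_1=\Phi+E$, where $|E|\le n^{3/2}R_2$ because $|z\sigma'(z)-\sigma(z)|\le1$. Hence $\dot R_2\ge\gamma R_1$ and $\dot R_1\ge\gamma R_2$. Write $e_1=(u,v)/R_1$ and $e_2=w/R_2$. Since $\dot\Phi=\|\dot\theta\|^2$,
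\[
R_1R_2\,\dot\gamma=R_1^2\|\dot e_1\|^2+R_2^2\|\dot e_2\|^2+\dot R_1(\dot R_1-\gamma R_2).
\]
This gives the monotonicity and the divergence of $R_1,R_2$. The bound $\Phi/R_2\le C(R_1+1)$ shows that $\gamma$ is bounded.

The derivative of $R_1^2-R_2^2$ is $2E=o(R_2\dot R_2)$, so $R_1/R_2\to1$. It follows that $\dot R_i/R_i\to\rho$, that $\Phi/\|\theta\|^2\to\rho/2$, and that $\int^\infty\|\dot e_i\|^2<\infty$. Suppose $\theta/\|\theta\|\to\theta_\infty$ along $t_j\to\infty$. The convergence is then uniform on $[t_j,t_j+1]$, and the integral of $\dot\theta/\|\theta\|$ over this interval tends to $\rho\theta_\infty$. Divide \eqref{flow} by $\|\theta\|$, integrate over the interval, and pass to a subsequence. This gives \eqref{crit}.

For a seeded neuron, $R_1(0)=\tau\sqrt{2n}$. As $t\downarrow0$, we have $\Phi/R_2\to\|\dot w(0)\|\ge2\tau\|h-\bar h\|-n^{3/2}$. Thus $\gamma(0+)$ is at least the right side of \eqref{seedrate}. That number is positive, because a nonconstant integer-valued function has $\|h-\bar h\|\ge2^{-1/2}$.
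\end{proof}

For a critical point, let $A^*$ and $B^*$ be the sets on which $u$ and $v$ are maximal, and put $M=\max u+\max v$. We have $M>0$, since otherwise $H=0$.

\begin{lemma}\label{basic}
At a critical point, $\min v=-\max u$ and $\min u=-\max v$. Moreover,
\begin{equation}\label{top}
\rho^2\max u\le|A^*|\bar H,\qquad\rho^2\max v\le|B^*|\bar H.
\end{equation}
If $u$ and $v$ take two values each, $A^*=a_0K$ and $B^*=Kb_0$ for a subgroup $K$, then $\theta/\|\theta\|=\theta_{a_0K,Kb_0}$.
\end{lemma}

\begin{proof}
Summing \eqref{crit} gives $\sum u=\sum v$. If $\max u+\min v>0$, a maximal row has all slopes $1$, so $\max u=0<\min v$. If $\max u+\min v<0$, a minimal column has all slopes $0$, so $\min v=0>\max u$. Both contradict $\sum u=\sum v$. The slopes of a minimal column therefore vanish outside $A^*$. Since $\rho w\ge-\bar H$, its equation gives the first bound in \eqref{top}. Rows and columns can be exchanged. In the last statement, $\sum u=\sum v$ forces $\max u=\max v$, and then \eqref{crit} and $\|w\|=\|(u,v)\|$ determine $w$.
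\end{proof}

\subsection{An invariant cone}\label{sec:cone}
The substitution $(a,b,c)\mapsto(a_0a,bb_0,a_0cb_0)$ lets us assume $a_0=b_0=e$. For any subgroup $K$, let $\mathcal C_K$ be the cone of neurons for which each of $u,v,w$ equals its minimum everywhere outside $K$. The subscript $\circ$ denotes an index outside $K$.

If $K=\langle g\rangle$ has order $k\ge2$, place the row $g^i$ and the column $g^i$ at the point $i-\frac12$ of the circle $\R/k\Z$. Place the label $g^i$ at $i-1$. Multiplication becomes addition, and the seed becomes $\{\pm\frac12\}^2$. Call a function on the circle \emph{symmetric decreasing} if it is a nonincreasing function of the distance from $0$. We extend functions to step functions on unit cells. We write $I_L$ for the centered interval of rows or columns whose cells fill $[-L,L]$; it has $2L$ elements. The convolution of two centered intervals is symmetric decreasing. By decomposition into level sets, so is the convolution of any two symmetric decreasing functions.

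\begin{lemma}\label{cone}
The flow preserves $\mathcal C_K$. For cyclic $K$, it also preserves the subcone on which $u=v$ and the restrictions of $u,w$ to $K$ are symmetric decreasing.
\end{lemma}

\begin{proof}
The cones are polyhedral and the vector field is smooth. By Nagumo's criterion, it suffices to check that the field respects each defining equality and each defining inequality that is tight. For $w$ this follows from
\[
H^\sigma=\iint\sigma''(t+t')\,\one_{\{u>t\}}*\one_{\{v>t'\}}\,dt\,dt',
\]
since each level set is either $G$ or a subset of $K$, and in the second cone that subset is a centered interval. For $u$, use $\sum w=0$ to write
\begin{equation}\label{udot}
\dot u(a)=\sum_{b\in K}\big[\sigma'(u(a)+v(b))-\sigma'(u(a)+v_\circ)\big]w(ab),
\end{equation}
omitting the subtracted term if $K=G$. Compare rows with the same value of $u(a)$. They have the same bracket, which is a nonnegative function of $b$. So $\dot u$ takes one value outside $K$ and is no smaller on those rows of $K$ with $u(a)=u_\circ$. In the second cone the bracket is symmetric decreasing in $b$, so its convolution with $w$ is symmetric decreasing in $a$. Columns are treated in the same way, and $u=v$ gives $\dot u=\dot v$ because $K$ is abelian.
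\end{proof}

If $g=e$, Theorem \ref{main}(i) now follows from Lemmas \ref{limit}--\ref{cone}. Let $k\ge2$. Every limit point is an \emph{ordered} critical point: it lies in the second cone, and $b\mapsto s_{ab}$ is symmetric decreasing on $K$ for every $a$. We classify such points.

Put $\mu=\max u=-\min u$ and $\{u>0\}=I_X$. If $a\in K$ and $u(a)<\mu$, the slopes of row $a$ vanish outside $K$. They are therefore a mixture of centered intervals, with a mixing measure $\nu_a$ of mass at most $1$, and
\begin{equation}\label{mix}
\rho u(a)=\int J(a,L)\,d\nu_a(L),\qquad J(a,L)=\sum_{b\in I_L}w(a+b).
\end{equation}
If $u(a)\ge0$, then $\nu_a$ is a probability measure on $L\ge X$. If $u(a)<0$, it is supported on $L\le X$.

For $0<t<\mu$ write $\{u>t\}=I_{x_t}$ and $\{u>-t\}=I_{Z_t}$, so that $x_t\le X\le Z_t$. The identity $(\xi+\xi')_+=\int\one_{\xi>t}\one_{\xi'>-t}\,dt$ gives $H=2\int_0^\mu\one_{I_{x_t}}*\one_{I_{Z_t}}\,dt$. Hence
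\begin{equation}\label{star}
\rho J(a,L)=8L\int_0^\mu x_t\Big[\Prob(a+S\in I_{Z_t})-\frac{2Z_t}n\Big]dt,
\end{equation}
where $S$ is the sum of independent uniform elements of $I_L$ and $I_{x_t}$.

We mostly apply this to the first nonpositive row, $a=X+\frac12$. If $L\le X$, then $S$, computed in $\Z$, is symmetric and unimodal with $|S|\le2X-1$. The event $S\le-1$ implies $a+S\in I_X$. Thus
\begin{equation}\label{half}
\Prob(a+S\in I_X)\ge\frac{1-\Prob(S=0)}2\ge\frac12-\frac1{4\max(x_t,L)}\qquad(L\le X).
\end{equation}

\subsection{A proper subgroup is filled}
Let $n\ge2k$. By Lemma \ref{basic}, part (i) follows once we show $A^*=K$. Suppose instead that $A^*=I_{x^*}\neq K$, and let $a'=x^*+\frac12$ be the first row outside $A^*$. By \eqref{top},
\begin{equation}\label{notop}
\rho^2u(a')<2x^*\bar H.
\end{equation}
If $u$ were positive on all of $K$, then $\rho^2u(a')=(n-k)\bar H\ge k\bar H$, contrary to \eqref{notop}. So $K$ has $j=k-2X\ge1$ nonpositive rows.

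Let $a=X+\frac12$. We claim that a level with $Z=Z_t>X$ makes a strictly positive contribution to \eqref{star}, for every $L$. This is clear if $I_Z=K$. Otherwise $a+S\in I_Z$ whenever $S\in[-Z,0]$ modulo $k$. The law of $S$ modulo $k$ is symmetric decreasing, so this event has probability at least $(2Z+1)/(2k)>2Z/n$.

If $u(a)=0$, every level has $Z_t>X$, and \eqref{mix} gives the contradiction $u(a)>0$. So $u(a)<0$. Then some $L\le X$ and some level with $Z_t=X$ contribute negatively. For them, with $x=x_t\ge x^*\ge1$,
\[
\frac12+\frac j{2k}=1-\frac Xk<\Prob(a+S\notin I_X)\le\min\Big\{\frac12+\frac1{4x},\ \frac j{2x}\Big\}.
\]
Here we used \eqref{half} and the fact that each atom of $S$ modulo $k$ is at most $1/(2x)$. Hence $j\ge2$ and $k>2xj$. This gives $k\ge4x^*+1$. It also gives $2X=k-j>(2x-1)j\ge2x$, so that $u(a')>0$.

Now put $\Lambda(y)=\int_0^yH$. This function is nondecreasing, it is concave on $[0,k/2]$, and $\Lambda(k/2)=n\bar H/2\ge k\bar H$. So $\Lambda(y)\ge2\bar H\min(y,k/2)$ for $y\ge0$. For every $L\ge X>a'$,
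\[
\rho J(a',L)=\Lambda(L-a')+\Lambda(L+a')-2L\bar H\ge2\bar H\min\Big(L,\frac k2-a'\Big)\ge2x^*\bar H.
\]
Together with \eqref{mix}, this contradicts \eqref{notop}. Part (i) is proved.

\subsection{Growth cannot stop at a small scale}
From now on $K=G$ and $n\ge16$. The seed has $\|h-\bar h\|^2=6-16/n\ge5$, so \eqref{seedrate} gives $\rho^2>6/n$. The next result shows that there is a gap in the possible rates.

\begin{proposition}\label{gap}
An ordered critical point on $\Z/n\Z$ with $\rho^2>6/n$ has $n/50\le\rho\le n/2$.
\end{proposition}

\begin{proof}
The \emph{reflection}
\[
u(a)\mapsto-u(a+\tfrac n2),\qquad w\mapsto w,\qquad s_{ab}\mapsto1-s_{a+n/2,\,b+n/2}
\]
preserves \eqref{crit} and the order properties, because it changes $H$ by a constant. For odd $n$ it moves the rows to the integers. We allow this placement too; \eqref{mix}--\eqref{half} remain valid.

For $0\le t<\mu$ let $P_t=\{u>t\}$ and $N_t=\{u<-t\}$ have sizes $2x_t$ and $2y_t$. Put $Y=y_0$ and $D_t=\one_{P_t}*\one_{N_t}-4x_ty_t/n$. Each $D_t$ is symmetric decreasing about $n/2$, and the formula for $H$ becomes
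\begin{equation}\label{layers}
\rho w=-2\int_0^\mu D_t\,dt.
\end{equation}

\emph{Step 1: the sign pattern controls the rate.} The slopes are $1$ on $P_t\times N_t^c$ and $0$ on $P_t^c\times N_t$. Sum the row equations over $P_t$ and subtract the column equations over $N_t$. The slopes on $P_t\times N_t$ cancel, leaving
\begin{equation}\label{sumrule}
\rho^2\sum_{|u(a)|>t}|u(a)|=-\rho\sum_{P_t\times N_t}w(a+b)=2\int_0^\mu\ip{D_t}{D_{t'}}\,dt'.
\end{equation}
Let $d=\|D_0\|^2/(4XY)$ be the average of $D_0(a+b)$ over $P_0\times N_0$. Shrinking either interval about its center cannot lower this average. Hence $\ip{D_0}{D_t}\ge4x_ty_td$. Put $\eta_t=x_ty_t/(x_t+y_t)$, and let $\bar\eta$ be its average over $(0,\mu)$. Both $\eta_t$ and $x_t+y_t$ are nonincreasing. So \eqref{sumrule} at $t=0$ and Chebyshev's integral inequality give
\[
\rho^2\int_0^\mu(x_t+y_t)\,dt\ge4d\int_0^\mu x_ty_t\,dt\ge4d\bar\eta\int_0^\mu(x_t+y_t)\,dt.
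\]
For $t$ close to $\mu$, the left side of \eqref{sumrule} is $2\rho^2\mu(x_t+y_t)$. Since $D_{t'}\le2\min(x_{t'},y_{t'})\le4\eta_{t'}$, the right side is at most $32x_ty_t\mu\bar\eta$. Thus $\rho^2\le16\eta_t\bar\eta\le16\bar\eta^2$. Altogether,
\begin{equation}\label{rates}
\rho^2\ge4d\bar\eta,\qquad d\le\rho\le4\bar\eta\le n/2.
\end{equation}

\emph{Step 2: both signs occupy a quarter of the circle.} By reflection assume $X\le Y$. Suppose $X<n/8$, and let $a=X+\frac12$. If $L\le X$ and $Z=Z_t\ge X+1$, unimodality of $S$ gives
\[
\Prob(a+S\in I_Z)\ge\Prob(S\le Z-X-1)\ge\min\Big(1,\frac{Z+X-1}{4X-1}\Big)\ge\min\Big(1,\frac Z{4X}\Big)>\frac{2Z}n.
\]
So such levels contribute positively to \eqref{star}.

Suppose $u(a)=0$. Then $\nu_a$ is a probability measure on $[X,n/2-Y]$. We get a contradiction by showing $J(a,L)>0$ on this range. All levels have $Z_t>X$, which settles $L=X$. For $L>a$ write
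\[
J(a,L)=\Omega(L+a)+\Omega(L-a),\qquad\Omega(y)=\int_0^yw.
\]
The function $\Omega$ is concave on $[0,n/2]$, vanishes at both ends, and is positive in between. So $J(a,L)>0$ if $L+a\le n/2$. The only other case is $X=Y$ and $L=n/2-X$. Then $n$ is even, so $x_t\ge1$. By \eqref{layers}, $\rho J(a,L)=2\int\sum_{c=1}^{2X}D_t(n/2+c)\,dt$. As in \eqref{half}, these $2X$ labels carry at least a quarter of the mass of $\one_{P_t}*\one_{N_t}$. Since $2X/n<\frac14$, the sum is positive.

Hence $u(a)<0$, and only $L\le X$ occurs in \eqref{mix}. By \eqref{half}, a level can contribute negatively only if $Z_t=X$ and $x_t=L=\frac12$. So the rows are at the integers, and $n$ and $q=2X$ are odd. Such levels have $t\le|u(a)|$. Thus \eqref{mix} and \eqref{star} give $\rho^2|u(a)|\le(2q/n)|u(a)|$.

On the other hand, $N_0$ is now the complement of $P_0$, and $q<n/4$. Therefore
\[
d=\frac{(2q^3+q)/3-q^4/n}{q(n-q)}\ge\frac{5q^2}{12n}.
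\]
Also $x_t\ge\frac12$ and $y_t\ge1$, so $\bar\eta\ge\frac13$. By \eqref{rates}, $5q^2/(9n)\le\rho^2\le2q/n$. This forces $q\le3$ and $\rho^2\le6/n$, a contradiction.

\emph{Step 3.} We now have $X,Y\in[n/8,3n/8]$. The sums of $e^{2\pi ia/n}$ over $P_0$ and over $N_0$ have modulus at least $n/(\sqrt2\pi)$. Parseval's identity gives $\|D_0\|^2\ge n^3/(2\pi^4)$. Since $4XY\le n^2/4$, we obtain $\rho\ge d\ge2n/\pi^4>n/50$.
\end{proof}

\subsection{The shape of the wave}
Take any sequence of ordered critical points with $n\to\infty$ and $\rho^2>6/n$, scaled so that $\mu=1$. Rescale the circle to length $2\pi$, and replace $\rho$ by $2\pi\rho/n$. By Proposition \ref{gap} the new rates are bounded above and away from zero. By \eqref{layers}, adjacent values of $w$ differ by $O(1/n)$. Along a subsequence, therefore, the rates converge, the monotone profiles $u$ converge almost everywhere, $w$ converges uniformly, and the slopes converge weakly in $L^2$. Symmetry and monotonicity of the slopes are closed convex conditions, so they persist.

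The limit is an ordered critical point on $\R/2\pi\Z$: equations \eqref{crit} hold almost everywhere, with integrals in place of sums. The equation of a maximal row gives $\rho\le\|w\|_{L^1}$ before the limit, so $w\ne0$ in the limit. Formulas \eqref{mix}, \eqref{star}, \eqref{layers} and \eqref{sumrule} hold with $n=2\pi$, by the same derivations. Theorem \ref{main}(ii) now follows from the next proposition, since the subsequential convergence is in $L^2$ and the limit is unique up to scale.

\begin{proposition}\label{shape}
An ordered critical point on $\R/2\pi\Z$ is a positive multiple of $(f,f,\omega)$, and its rate is $\sqrt8/\lambda$.
\end{proposition}

\begin{proof}
Call a continuous function $\Gamma$ \emph{admissible} if it is odd, $2\pi$-periodic, concave on $[0,\pi]$, and satisfies
\[
\Gamma(\delta)\ge\Gamma(\pi-\delta)\qquad(0\le\delta\le\pi/2).
\]
Let $T=\one_{[-x,x]}*\one_{[-y,y]}$ with $x,y\le\pi/2$. We claim that $\int_0^\delta(T-\bar T)$ is admissible. On $(0,\pi)$, the function $-T'$ is the indicator of $(|x-y|,x+y)$. If $c<\pi/2$ and $\pi-c$ lies in this interval, so does $c$. Hence $T(c)+T(\pi-c)-2\bar T$ is nonincreasing on $[0,\pi/2]$. Its integral there is zero, so its integral over $[0,\delta]$ is nonnegative, as claimed.

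\emph{Step 1: $X=Y=\pi/2$.} Both numbers are positive by \eqref{layers}. By reflection assume $X\le Y$, and suppose $X<\pi/2$. Let $a\downarrow X$ in \eqref{mix}. Along a subsequence we get $\rho u(X+)=\int J(X,L)\,d\nu(L)$.

If $u(X+)=0$, then $\nu$ is a probability measure on $[X,\pi-Y]$. There $J(X,L)=\Omega(L+X)+\Omega(L-X)$. Both arguments lie in $[0,\pi]$ and at least one lies in $(0,\pi)$. So $J(X,L)>0$, a contradiction.

If $u(X+)<0$, then $\nu$ is supported on $L\le X$. For such $L>0$, and a level with $Z_t=\pi-y\ge X$, let $\Gamma_S$ be the primitive of the centered density of $S$. It is admissible, and the bracket in \eqref{star} equals $-\Delta$, where
\[
\Delta=\Gamma_S(\pi-X+y)-\Gamma_S(\pi-X-y).
\]
If $y\ge X$, the two arguments lie in $[\pi,2\pi]$ and $[0,\pi]$ respectively, so $\Delta\le0$. If $y<X$, moving the center from $\pi-X$ to $\pi/2$ cannot decrease $\Delta$, because the density is symmetric decreasing. Then admissibility gives $\Delta\le0$. Hence $J(X,L)\ge0$, again a contradiction.

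\emph{Step 2: the two half-waves agree.} By Step 1 and \eqref{layers}, $\Gamma(\delta)=\Omega(\pi-\delta)$ is admissible. Put
\[
J^*(\alpha,L)=\Gamma(L+\alpha)+\Gamma(L-\alpha)=J(\alpha,\pi-L)=-J(\pi-\alpha,L).
\]
We claim that
\begin{equation}\label{sandwich}
J^*(\alpha,L)\le\Gamma(2\alpha)\le J^*(\alpha,L')\qquad(0\le L\le\alpha\le L'\le\pi/2).
\end{equation}
For the first inequality put $\delta=\alpha-L$. Concavity and admissibility give $\Gamma(2\alpha-\delta)-\Gamma(2\alpha)\le\Gamma(\pi-\delta)\le\Gamma(\delta)$. For the second, $J^*(\alpha,\cdot)$ is concave on $[\alpha,\pi/2]$ and equals $\Gamma(2\alpha)$ at the left endpoint. With $\delta=\pi/2-\alpha$, its value at the right endpoint is
\[
\Gamma(\pi-\delta)+\Gamma(\delta)\ge2\Gamma(\pi-\delta)\ge\Gamma(\pi-2\delta)=\Gamma(2\alpha).
\]

On $(0,\pi/2)$ define the positive nonincreasing functions $f_1(\alpha)=u(\alpha)$ and $f_2(\alpha)=-u(\pi-\alpha)$. For almost every $\alpha$, equation \eqref{mix} says that $\rho f_1(\alpha)$ is an average of $J^*(\alpha,L)$ over
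\[
\big|\{f_2>f_1(\alpha)\}\big|\le L\le\big|\{f_2\ge f_1(\alpha)\}\big|.
\]
The same holds with $f_1$ and $f_2$ exchanged; any missing mass is placed at $L=0$, where $J^*$ vanishes. If $f_1(\alpha)>f_2(\alpha)$, the first average has $L\le\alpha$ and the second has $L\ge\alpha$. Then \eqref{sandwich} gives $f_1(\alpha)\le f_2(\alpha)$, which is absurd. The opposite inequality is excluded in the same way. So $f_1=f_2$ almost everywhere.

\emph{Step 3: there is one plateau.} Put $\phi(\alpha)=\Gamma(2\alpha)/\rho$ and $\ell=\sqrt8/\rho$. Since $x_t=y_t$, differentiating \eqref{layers} gives $\Gamma''(\delta)=-(2/\rho)f_1(\delta/2)$. Thus $\phi$ is $C^1$ and strictly concave, with
\begin{equation}\label{ode}
\phi''=-\ell^2f_1,\qquad\phi(0)=\phi(\pi/2)=0.
\end{equation}
Let $[\alpha_1,\alpha_2]$ be the closure of the level set of $f_1$ through $\alpha$. The average in Step 2 is over $L\in[\alpha_1,\alpha_2]$. If this interval is a point, then $f_1(\alpha)=\phi(\alpha)$. Otherwise let $\alpha$ tend to either endpoint and use \eqref{sandwich}. In both cases, for almost every $\alpha$,
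\begin{equation}\label{plateau}
\phi(\alpha_1)\le f_1(\alpha)\le\phi(\alpha_2).
\end{equation}
To the left of the maximum of $\phi$, this prevents $f_1$ from decreasing. To the right, it prevents a new plateau from starting. Hence $f_1$ is constant on a maximal interval $(0,\beta)$ that reaches the maximum of $\phi$. Scale so that the constant is $1$. By \eqref{plateau}, $\phi(\beta)\ge1$, so $\beta<\pi/2$. On $(\beta,\pi/2)$ we have $f_1=\phi$, and monotonicity gives $\phi(\beta)=1$.

\emph{Step 4: the constants.} With $x_t=y_t$, identity \eqref{sumrule} reads $\int_0^{x_t}f_1=\int_0^{x_t}\phi$. Letting $t\uparrow1$ shows that $\phi$ has mean $1$ on $[0,\beta]$. It is quadratic there, with endpoint values $0$ and $1$. So $\phi(\alpha)=4\alpha/\beta-3\alpha^2/\beta^2$, and \eqref{ode} gives $\ell\beta=\sqrt6$. On $[\beta,\pi/2]$, the function $\phi$ is a positive multiple of $\sin(\ell(\pi/2-\alpha))$. It is decreasing, so $\psi=\ell(\pi/2-\beta)\le\pi/2$. Matching derivatives at $\beta$ gives $\ell\cot\psi=2/\beta$, that is, $\tan\psi=\sqrt6/2$. Therefore $\ell=\lambda$, $\beta=\alpha_*$ and $u=f$. Finally $w'(\alpha)=\Gamma''(\pi-\alpha)=\omega'(\alpha)$.
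\end{proof}

\subsection{From one neuron to the exact loss}\label{sec:exact}
We prove Corollary \ref{network}. The maps
\begin{equation}\label{affine}
(a,b,c)\mapsto(ga+a_0,\ gb+b_0,\ gc+a_0+b_0),\qquad g\ne0,
\end{equation}
preserve the loss and permute the initial neurons transitively. By uniqueness, they permute the neurons at all times. They act transitively on the triples with $c=a+b$, and also on those with $c\neq a+b$. So all logit gaps have a common value, and averaging shows that it is $\Delta=m\Phi(\theta_1)/(p(p-1))$. The softmax is uniform on the wrong labels, and the gradient flow of $\mathcal L$ becomes
\[
\dot\theta_j=\frac{\nabla\Phi(\theta_j)}{p\,(e^\Delta+p-1)}.
\]
This is a time change of \eqref{flow}. The new time tends to infinity, because the factor is bounded below on each bounded piece of the trajectory. By Lemma \ref{limit}, $\Delta$ is positive for $t>0$ and tends to infinity, and the normalized margin tends to $\rho/(2p(p-1))$. In case (ii) apply Theorem \ref{main}(ii); the initial bound on $F_\zeta$ holds because the Fourier sums of a two-point set have modulus at most $2$. In case (i), Lemma \ref{cone} keeps each centered weight vector proportional to a centered point mass, and the limit has $\rho^2=2(p-1)/p^2$. \qed

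\appendix
\section{Further results on seeds and stability}\label{app}

\subsection{Statements}

\begin{theorem}[Arbitrary seeds]\label{generate}
Let $a_0\in A\subset G$ and $b_0\in B\subset G$. Let $K$ be the subgroup generated by $a_0^{-1}A$ and $Bb_0^{-1}$. If $64|K|^3\le n$, then the correlation flow seeded on $A\times B$ converges in direction to $\theta_{a_0K,Kb_0}$.
\end{theorem}

Call a unit vector \emph{stable} if it is a local maximum of $\Phi_+$ on the unit sphere and $\Phi_+>0$ there. A \emph{difference set} is a nonempty proper subset $D$ such that $\one_D*\one_{D^{-1}}$ is constant away from $e$.

\begin{theorem}[Stable directions]\label{stable}
Let $G$ be any finite group.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every coset neuron is a strict local maximum of $\Phi_+$ on the sphere. It is the limiting direction of \eqref{flow} from a nonempty open set of initial conditions. The same holds for $\theta_{D,D^{-1}}$ when $D$ is a difference set.
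\item If the positive gates of a stable direction meet at most $r$ rows and at most $r$ columns, where $4r^3<n$, then it is a coset neuron.
\end{enumerate}
\end{theorem}

Singer's cyclic difference sets \cite{singer} have $q+1$ elements in a group of order $q^2+q+1$, for each prime power $q$. So the range $r<(n/4)^{1/3}$ in (ii) cannot be extended to $r\le\sqrt n+1$.

\begin{theorem}[Logarithmic width]\label{narrow}
There is a constant $C$ such that the following holds for all primes $p\ge17$. Seed $m\ge C\log p$ neurons, with a common $\tau$, on independent uniform blocks $\{a_0,a_0+g\}\times\{b_0,b_0+g\}$ with $g\ne0$. Fix a sufficiently large $t$, and then a sufficiently small $\kappa$. With probability at least $1-1/p$, the gradient flow of $\mathcal L$ classifies the whole addition table correctly at time $p^2t/\kappa$.
\end{theorem}

\begin{theorem}[Softplus lookup tables are robust]\label{lookup}
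Let $p\ge5$ be prime, and let $m=p^2$, $\kappa=1$ and $\varepsilon>0$. There is a nonempty open set of initial conditions from which the gradient flow of $\mathcal L$ drives the loss to zero while every neuron satisfies $\max_\zeta F_\zeta\le2/(p-1)+\varepsilon$ at all times.
\end{theorem}

\begin{remark}[Scope]
Theorems \ref{stable} and \ref{lookup} show that alignment fails with positive Gaussian probability for an activation with no dead region. They concern the correlation flow and wide networks. They do not settle the question of \cite{memana} for one softplus neuron under the exact loss. Our seeds are not Gaussian, and we do not determine the typical outcome of Gaussian initialization. We also do not classify general seeds that generate a large subgroup. All results use the full table and no weight decay.
\end{remark}

\subsection{A closure lemma}

\begin{lemma}\label{closure}
Suppose a critical point satisfies
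\begin{equation}\label{closed}
\sum_{b\in B^*}H(ab)<\frac M2\quad(a\notin A^*),\qquad\sum_{a\in A^*}H(ab)<\frac M2\quad(b\notin B^*).
\end{equation}
Then $A^*=a_1K'$ and $B^*=K'b_1$ for some subgroup $K'$ and some $a_1,b_1$. Moreover, $u-\min u<M/2$ outside $A^*$, and $v-\min v<M/2$ outside $B^*$.
\end{lemma}

\begin{proof}
For $b\in B^*$ we have $H(ab)\ge z_{ab}=u(a)-\min u$, and similarly for columns. This gives the last assertion. Since $H\ge M$ on $A^*B^*$, the first condition gives $A^*B^*(B^*)^{-1}\subset A^*$. Let $K'$ be generated by $B^*(B^*)^{-1}$. Then $A^*$ is a union of left cosets of $K'$, and $B^*$ lies in one right coset. So $|A^*|\ge|K'|\ge|B^*|$. The second condition gives $|B^*|\ge|A^*|$ in the same way.
\end{proof}

\subsection{Arbitrary seeds}
We prove Theorem \ref{generate}. Assume $a_0=b_0=e$ and put $k=|K|$. The trajectory stays in $\mathcal C_K$. Write
\[
U=u-u_\circ,\qquad V=v-v_\circ,\qquad W=w-w_\circ,\qquad N=-u_\circ-v_\circ,\qquad\beta=-w_\circ=\frac1n\sum W.
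\]
By \eqref{udot}, $\dot u_\circ$ and $\dot v_\circ$ lie in $[-k\beta,0]$. So $N\ge2\tau\ge8$ and $\dot N\le2k\beta$. The formula for $H^\sigma$ in Lemma \ref{cone} gives
\[
\dot W(c)=\sum_{a,b\in K,\ ab=c}h_{ab},\qquad h_{ab}=\int_0^{U(a)}\!\!\int_0^{V(b)}\sigma''(\xi+\xi'-N)\,d\xi'\,d\xi\le\sigma(N)\le2N.
\]

We first show that the seed is never forgotten: $U>3N/4$ on $A$ and $V>3N/4$ on $B$ at all times. Initially $U=N$ on $A$ and $V=N$ on $B$. Up to a first violation, every $(a,b)\in A\times B$ has $h_{ab}\ge\sigma(N/2)-2\sigma(-N/4)\ge N/4$, while $n\dot\beta\le2k^2N$. Since $W$ starts at zero, $W(ab)\ge n\beta/(8k^2)>0$ at the time of the violation. If $U(a)=3N/4$ at that time, then \eqref{udot} gives
\[
\dot U(a)\ge\dot u(a)\ge\big[\sigma'(N/2)-\sigma'(-N/4)\big]\frac{n\beta}{8k^2}-k\beta\ge3k\beta>\tfrac34\dot N.
\]
This is impossible at a first violation. Columns are treated in the same way.

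Now take a limit point. It lies in $\mathcal C_K$, and by Lemma \ref{basic} it has $N=M$. So $U\ge3M/4$ on $A$ and $V\ge3M/4$ on $B$. Its positive gates lie in $K\times K$, so $k\bar H\le k^3M/n\le M/64$. Its slopes satisfy $s_{ab}\ge s_{\circ b}$, with equality for $a\notin K$. For $b\in B^*$, \eqref{top} gives
\[
k\bar H\ge\rho^2v(b)=\sum_{a\in K}(s_{ab}-s_{\circ b})(H(ab)-\bar H)\ge(1-s_{\circ b})M-k\bar H.
\]
Hence $s_{ab}\ge\frac12$ for all $a$ and all $b\in B^*$. A row $a\notin A^*$ has zero slopes outside $K$. Therefore
\[
k\bar H\ge\rho^2u(a)\ge\frac12\sum_{b\in B^*}H(ab)-k\bar H.
\]
This and its column version imply \eqref{closed}. By Lemma \ref{closure}, $A\subset A^*$ and $B\subset B^*$. Both sets contain $e$, so $A^*=B^*=K'$. This subgroup lies in $K$ and contains its generators, so it equals $K$. Lemma \ref{basic} identifies the limit point. \qed

\subsection{Stable directions}
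We prove Theorem \ref{stable}(i). Write the vector as $\theta^*=\theta_{A,B}$, with $|A|=|B|=k$. Its output weights are a positive multiple of $\one_Y-|Y|/n$, where $Y=a_0Kb_0$ or $Y=\{e\}$. In both cases, if $ab\in Y$ then $a\in A$ exactly when $b\in B$. The gates at the kink are those with exactly one of $a\in A$ and $b\in B$. They therefore all have $w(ab)<0$.

Give these gates the slope $s=1-k/n$, give the others their ReLU slopes, and put $Q(\theta)=\sum s_{ab}z_{ab}w(ab)$. A direct computation gives
\[
\sum_bs_{ab}\Big(\one_Y(ab)-\frac{|Y|}n\Big)=|Y|\,\frac kn\Big(1-\frac kn\Big)\chi_A(a),
\]
and likewise for columns. Since the two layers have equal norm, $\theta^*$ is a critical point, of rate $\rho=2\Phi_+(\theta^*)$. So the quadratic form $\tilde Q=Q-\rho\|\theta\|^2/2$ has zero gradient at $\theta^*$.

Let $E$ be the subspace on which all these gates vanish. On $E$ we have $u=\xi\one_A-\xi'\one_{A^c}$ and $v=\xi'\one_B-\xi\one_{B^c}$. Thus $Q=(\xi+\xi')\ip{\one_A*\one_B}{w}$ and $\|(u,v)\|^2=n(\xi^2+\xi'^2)$. By Cauchy--Schwarz, $\tilde Q\le0$ on $E$, with equality only on $\R\theta^*$. Near $\theta^*$, each kink gate contributes $((z_{ab})_+-sz_{ab})w(ab)\le-c|z_{ab}|$ to $\Phi_+-Q$. If $\theta_E$ is the projection of $\theta$ to $E$, it follows that
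\[
\Phi_+(\theta)-\frac\rho2\|\theta\|^2\le\tilde Q(\theta_E)-(c'-o(1))\|\theta-\theta_E\|\qquad(\theta\to\theta^*)
\]
for some $c'>0$. So the maximum is strict.

There are finitely many critical rates. Indeed, a critical point is an eigenvector of the form $\sum z_{ab}w(ab)$, summed over its positive gates and restricted to the subspace where its zero gates vanish. Take a closed ball $\mathcal N$ on the sphere in which $\theta^*$ is the unique maximum. Choose $\rho'<\rho$ larger than $2\Phi_+$ on $\partial\mathcal N$ and larger than all rates below $\rho$. In the notation of Lemma \ref{limit}, $|\gamma-2\Phi_+(\hat\theta)|\le C/R_1$, where $\hat\theta=(e_1,e_2)/\sqrt2$. Start with $\hat\theta$ inside $\mathcal N$ and $\gamma>\max(\rho',0)+C/R_1$; this is a nonempty open condition. By monotonicity, $\hat\theta$ never reaches $\partial\mathcal N$. The limiting rate lies in $(\rho',\rho]$, so it equals $\rho$, and the only possible limit point is $\theta^*$.

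For (ii), let $\theta$ be stable and put $\rho=2\Phi_+(\theta)$. Then $\Phi_+-\rho\|\cdot\|^2/2$ has a local maximum at $\theta$. By the Fermat and sum rules for generalized gradients \cite[Section 2.3]{clarke}, $\theta$ is a critical point. It has $\bar H\le r^2M/n$. For $a\notin A^*$, the right derivative in $u(a)$ gives
\[
\sum_{b:\,z_{ab}\ge0}(H(ab)-\bar H)\le\rho^2u(a)\le r\bar H.
\]
The sum includes $B^*$. It has at most $r$ terms, since each of its columns has a positive gate in the rows of $A^*$. So $\sum_{b\in B^*}H(ab)\le2r\bar H<M/2$. The same holds for columns, and Lemma \ref{closure} applies.

It remains to exclude a row with $\min u<u(a)<\max u$. By Lemma \ref{closure}, its gates are positive on $B^*$ and negative elsewhere. Let $\psi$ be the centered indicator of $aB^*$. Perturb $u(a)$ by $\epsilon$ and $w$ by $\epsilon\psi/\|\psi\|$. For small $\epsilon$ the function $\Phi_+$ is quadratic in $\epsilon$, and maximality gives $\rho^2\ge\|\psi\|^2\ge\frac12$. But \eqref{top} gives $\rho^2M\le2r\bar H<M/2$. So $u$ takes two values, and so does $v$. Lemma \ref{basic} completes the proof. \qed

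\subsection{Networks of logarithmic width}
We prove Theorem \ref{narrow}. First let each neuron follow \eqref{flow}. The neurons are then independent images of one trajectory $\theta(t)$ under uniform maps \eqref{affine}. Its unit limit points have $\rho\ge p/50$. So \eqref{crit} gives $\|u\|_\infty\le50/\sqrt p$ and $\|w\|_\infty\le100\|u\|_\infty$. For large $t$, the contribution of one neuron to a fixed logit gap, divided by $\kappa$, is therefore bounded by $C_1\|\theta(t)\|^2/p$. By transitivity its mean is $\Phi(\theta(t))/(p(p-1))\ge c_1\|\theta(t)\|^2/p$. Here $c_1$ and $C_1$ are absolute constants. Hoeffding's inequality and a union bound over fewer than $p^3$ gaps show that all gaps are positive with probability at least $1-1/p$. There are finitely many choices of seeds, so continuous dependence transfers this to the flow of $\mathcal L$ for all small $\kappa$. \qed

\subsection{Robustness of the lookup table}
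We prove Theorem \ref{lookup}. Let $q(\Theta)$ be the least logit gap of the network $\Theta=(\theta_j)$ when $\sigma$ is replaced by ReLU. It is at most the average gap, which is $\sum_j\Phi_+(\theta_j)/(p(p-1))$. Equality holds at $\Theta^*=p^{-1}(\theta_{\{a\},\{b\}})_{a,b}$. By Theorem \ref{stable}(i), $\Theta^*$ is a local maximum of $q$ on the unit sphere. It is strict: equality first fixes the direction of each neuron, and then forces their norms to agree.

Fix a small ball $\mathcal N$ around $\Theta^*$ on the sphere, on which $q>0$ and the stated bound on $F_\zeta$ holds. Suppose $r=\|\Theta\|$ is large and $\Theta/r\in\mathcal N$. Each softplus gap $\Delta_i$ differs from its ReLU version by $O(r)$, and $\ip{\Theta}{\nabla\Delta_i}=2\Delta_i+O(r)$. All gaps are at least $cr^2$. Hence $\Psi=-\log\mathcal L=\min_i\Delta_i+O(1)$, and the derivatives $\partial\Psi/\partial\Delta_i$ are positive with sum $1-O(e^{-cr^2})$. It follows that $\ip{\Theta}{\nabla\Psi}\ge2\Psi-Cr$.

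Training is a time change of $\dot\Theta=\nabla\Psi$. Along this flow, $\dot r\ge2\Psi/r-C\ge cr$ and
\[
\frac d{dt}\,\frac{\Psi-Cr}{r^2}\ge\frac{\dot r}{r^2}\Big(\dot r+C-\frac{2\Psi}r\Big)\ge0.
\]
The monotone quantity equals $q(\Theta/r)+O(1/r)$. If initially $r$ is large and $\Theta/r$ is close enough to $\Theta^*$, then $\Theta/r$ never reaches $\partial\mathcal N$. Hence $r\to\infty$ and $\mathcal L\to0$. \qed

\end{document}
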